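\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\MP}{\mathfrak{M}}
\newcommand{\Pd}{\mathbb{P}_{\dagger}}
\newcommand{\Ima}{\operatorname{Im}}
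\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\DF}{\operatorname{DF}}
\newcommand{\LDF}{\operatorname{LDF}}

\title{Embedding rings with involution in Moore--Penrose rings,\\
with an application to dimension functions on $C^*$-algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper a Moore--Penrose ring is a unital ring with involution over which
all matrices have pseudoinverses. We determine the unital rings with involution
that embed, preserving the involution, in such a ring. The criterion is one
cancellation rule for matrices of arbitrary size, analogous to Cohn's criterion
for embedding in a division ring. We then prove that a Sylvester rank function
$\rho$, with values in any partially ordered abelian group, comes from a
Moore--Penrose ring if and only if $\rho(C)\le\rho(G)$ whenever $G+G^*=C^*C$.
It follows that a unital $C^*$-algebra embeds in a Moore--Penrose ring exactly
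when none of its matrix algebras contains a nonzero stable $C^*$-subalgebra.
We apply the theory to the two conjectures of Blackadar and Handelman on
dimension functions. On every unital $C^*$-algebra that has dimension functions,
they form a Choquet simplex, as conjectured. The lower semicontinuous ones need
not be dense: we give a separable, non-simple counterexample of type~I.
\end{abstract}

\section{Introduction}

The pseudoinverse of a polynomial matrix is seldom polynomial. To compute it one
first enlarges the ring of coefficients to a field of rational functions, and
afterwards one asks at which parameter values the result can be evaluated
\cite{SS,Sendra}. Operator theory takes the same first step when it enlarges a
finite von Neumann algebra to its ring of affiliated operators \cite{MvN}. In both
cases the larger ring is a \emph{Moore--Penrose ring}: it has an involution, and
every matrix over it has a Moore--Penrose inverse. We ask for which rings with
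involution this step is possible.

Three problems have to be solved. A noncommutative ring usually has no ring of
fractions, so the larger ring and its involution must be built in another way.
Next, the theory over fields is governed by the rank, and a general ring has many
rank functions, so we must recognize those that are compatible with
pseudoinverses. Finally, a general criterion should lead to explicit answers for
the rings that occur in practice.

\subsection{Background}

Sendra and Sendra \cite{SS} proved that a field with involution is a
Moore--Penrose ring if and only if $\sum a_i^*a_i=0$ forces all $a_i=0$, and that
this property survives the adjunction of parameters. Sendra \cite{Sendra} solves
the Penrose equations over these fields by linear algebra, and shows that the
pseudoinverse of a polynomial matrix specializes at precisely the admissible
points where the rank is preserved. Linearity and the role of the rank are the two
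features of that paper that we pursue.

Moore--Penrose rings are the rings all of whose matrix rings are $*$-regular; see
\cite{HS} for their representations in inner product spaces. The condition on
$\sum a_i^*a_i$ is necessary for a ring to embed in one of them. It is not
sufficient, since Ara and Menal \cite{AM} proved that every isometry in a
$*$-regular ring is unitary. Embeddings are known for finite $AW^*$-algebras
\cite{Berberian}, and hence for $C^*$-algebras with a separating family of bounded
$2$-quasitraces \cite{Handelman,BH}. The rank functions induced from $*$-regular
rings are central to the work of Jaikin-Zapirain \cite{Jaikin} on the Atiyah and
L\"uck approximation conjectures. He shows that they form a closed convex set and
that each determines its $*$-regular envelope. In that theory a $*$-regular ring
is part of the data.

Without an involution, the model is Cohn's characterization of the subrings of
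division rings \cite[Ch.~7]{Cohn}, together with Malcolmson's description of the
maps to division rings by integer-valued rank functions \cite{Mal80}. We know of
no earlier counterpart of these two theorems for Moore--Penrose rings.

Dimension functions on $C^*$-algebras were introduced by Cuntz \cite{Cuntz}. In
1982 Blackadar and Handelman \cite{BH} conjectured that they form a Choquet
simplex, and that the lower semicontinuous ones are dense among them. Brown,
Perera and Toms \cite{BPT} proved both statements for simple, unital, exact,
finite, $\mathcal Z$-stable algebras. Antoine, Perera, Robert and Thiel
\cite{APRT} proved the first for unital algebras of stable rank one, and de Silva
\cite{deSilva} proved the second for finite radius of comparison. Dimension
functions are compared with Sylvester rank functions in \cite{HungLi}.

\subsection{Contributions}

Our results rest on the pairs of matrices with $G+G^*=C^*C$. In a Moore--Penrose
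ring the linear equations $XG=C$ and $GY=C^*$ are solvable for every such pair.
First, we prove that these equations account for every obstruction. A unital ring
with involution embeds in a Moore--Penrose ring if and only if it has a faithful
module on which $\Ker G\subseteq\Ker C$ and $\Ima C^*\subseteq\Ima G$ always hold.
The module needs no inner product. Its existence is equivalent to a cancellation
rule inside the ring (Theorem~\ref{thm:main}).

Second, we show that a rank function comes from a Moore--Penrose ring if and only
if $\rho(C)\le\rho(G)$ for all such pairs (Theorem~\ref{thm:rank}).

Third, we solve the embedding problem explicitly for unital $C^*$-algebras
(Theorem~\ref{thm:cstar}). Real-valued ranks do not suffice for this: we exhibit
an algebra that embeds although all its real-valued rank functions vanish on one
nonzero projection. The rank criterion also proves the simplex conjecture for all
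unital $C^*$-algebras (Theorem~\ref{thm:simplex}), and the same example, which is
not simple, refutes the density conjecture (Theorem~\ref{thm:example}).

Sections~\ref{sec:embed}, \ref{sec:rank} and~\ref{sec:cstar} take up these three
points in turn.

\section{The Penrose system over a ring with involution}
\label{sec:embed}

\subsection{Notation}

Rings and homomorphisms are unital, the zero ring is allowed, and $\Lambda$ is a
ring with involution. A $*$-homomorphism is one that preserves the involution.
For a matrix $A=(a_{ij})$ we put $A^*=(a_{ji}^*)$. Its Moore--Penrose inverse
$A^\dagger$ is the solution, unique if it exists, of
\[
 AXA=A,\qquad XAX=X,\qquad (AX)^*=AX,\qquad (XA)^*=XA .
\]
We write $(A;B)$ for $A$ placed above $B$, $(A,B)$ for $A$ placed beside $B$, and
$A\oplus B$ for the block diagonal sum. Modules are left modules. An $m\times n$
matrix acts on columns over a module $V$ as an additive map $V^n\to V^m$, and
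$\Ker$ and $\Ima$ refer to that map.

\subsection{Moore--Penrose rings}

\begin{definition}
An \emph{accretive pair} is a pair of matrices $(G,C)$ with $G$ square and
$G+G^*=C^*C$. A $\Lambda$-module is \emph{balanced} if on it
\[
 \Ker G\subseteq\Ker C\qquad\text{and}\qquad \Ima C^*\subseteq\Ima G
\]
for every accretive pair over $\Lambda$.
\end{definition}

If $(G,C)$ is accretive, so is $(G^*,C)$. Direct sums of balanced modules are
balanced. Part (iii) of the next lemma is due to Ara and Menal \cite{AM}.

\begin{lemma}
\label{lem:mp}
The following hold for matrices over a Moore--Penrose ring $R$.
\begin{enumerate}
\item[(i)] If $A^*A=0$, then $A=0$.
\item[(ii)] If $(G,C)$ is accretive, then $C=XG$ and $C^*=GY$ for some $X,Y$.
 Hence any $*$-homomorphism $\Lambda\to R$ makes $R$ a balanced $\Lambda$-module.
\item[(iii)] If $S$ is square and $S^*S=I$, then $SS^*=I$.
\end{enumerate}
\end{lemma}

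\begin{proof}
Part (i) follows from $A=(A^\dagger)^*A^*A$. For (ii) put $P=I-G^\dagger G$. Then
$GP=0$, so $(CP)^*CP=P^*GP+(GP)^*P=0$ and $C=CG^\dagger G$. The second equation
follows by applying this to $(G^*,C)$ and taking adjoints.

For (iii) put $G=I-S$ and $e=I-SS^*$. Then $G+G^*=GG^*+e^*e=G^*G$, so (ii) gives
$e=GY$ and $G=XG^*$ for some $X,Y$. Since $G^*Y=-S^*GY=-S^*e=0$, we get
$e=XG^*Y=0$.
\end{proof}

\subsection{From a balanced module to a Moore--Penrose ring}

Let $V$ be a $\Lambda$-module. A subgroup of $V^n$ is \emph{definable} if it is a
coordinate projection of the solution set of a finite homogeneous linear system
over $\Lambda$. Equivalently, it has the form $A\Ker B$ for matrices $A,B$ over
$\Lambda$. Finite products, intersections, sums and projections of definable
subgroups are definable. A map $V^n\to V^m$ is definable if its graph is. The
definable maps $V\to V$ form a ring $\cR(V)$, which receives a homomorphism from
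$\Lambda$, and the definable maps $V^n\to V^m$ are the $m\times n$ matrices over
$\cR(V)$.

This is the ring of definable scalars from the model theory of modules
\cite{Prest}. The idea of obtaining a regular ring by complementing each definable
subgroup with its dual appears in Herzog's work on $\mathfrak{sl}_2$
\cite{Herzog}.

For a module $V_0$, let $V_0^\vee=\operatorname{Hom}_{\Z}(V_0,\Q/\Z)$, with the
action $(af)(v)=f(a^*v)$.

\begin{proposition}
\label{prop:ring}
Let $V_0$ be balanced and $V=V_0\oplus V_0^\vee$. Then $\cR(V)$ has an involution
for which it is a Moore--Penrose ring and $\Lambda\to\cR(V)$ is a
$*$-homomorphism.
\end{proposition}

\begin{proof}
The group $\Q/\Z$ is an injective cogenerator. So the kernel and the image of a
matrix $A$ on $V_0^\vee$ are the annihilators of the image and the kernel,
respectively, of $A^*$ on $V_0$. It follows that $V_0^\vee$, and hence $V$, is
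balanced. The formula
\[
 [(v,f),(v',f')]=f(v')+f'(v)
\]
defines a symmetric nondegenerate biadditive pairing on $V$. We extend it to $V^n$
by summing over coordinates. It satisfies $[Ax,y]=[x,A^*y]$.

Let $U=A\Ker B\subseteq V^n$, and put $U'=\{y: A^*y\in\Ima B^*\}$. This subgroup is
definable and orthogonal to $U$. The pair
\[
 G=\begin{pmatrix}A^*A&B^*\\-B&0\end{pmatrix},\qquad
 C=\begin{pmatrix}A&0\\A&0\end{pmatrix}
\]
is accretive. So for each $y\in V^n$ there are $w,z$ with $A^*Aw+B^*z=A^*y$ and
$Bw=0$. Then $Aw\in U$ and $y-Aw\in U'$, which shows that $V^n=U+U'$. An element of
$U\cap U^\perp$ is orthogonal to both summands, so it is zero. Therefore
$U^\perp=U'$ is definable and
\begin{equation}
\label{eq:split}
 V^n=U\oplus U^\perp .
\end{equation}
Applying this to $U^\perp$ gives $U^{\perp\perp}=U$.

Now let $r:V^n\to V^m$ be definable, with graph $U$. The relation
\[
 \{(y,x):(-x,y)\in U^\perp\}=\{(y,x):[rv,y]=[v,x]\text{ for all }v\}
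\]
is definable, and it is single-valued by nondegeneracy. If $z$ is orthogonal to its
domain, then $(0,z)\in U^{\perp\perp}=U$, so $z=0$. By \eqref{eq:split} the domain is
all of $V^m$. Thus $r$ has a definable adjoint. Taking adjoints is an involution of
$\cR(V)$, compatible with that of $\Lambda$ and with the formation of matrices.

Finally, $r$ maps $(\Ker r)^\perp$ bijectively onto $\Ima r$. Let $r^\dagger$ be the
inverse map on $\Ima r$ and zero on $(\Ima r)^\perp$. It is definable, and
$rr^\dagger$ and $r^\dagger r$ are the orthogonal projections onto $\Ima r$ and
$(\Ker r)^\perp$. The four Penrose equations follow.
\end{proof}

\subsection{Construction of balanced modules}

\begin{definition}
A \emph{cascade} is a pair $(M,C)$ of the form
\[
 C=C_1\oplus\dots\oplus C_s,\qquad M=(G_1\oplus\dots\oplus G_s)-LC,
\]
where each $(G_k,C_k)$ is accretive and $L=(L_{jk})$ is strictly block lower
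triangular. An \emph{output} of the cascade is a row $c=yC$, where $y$ is any row
over $\Lambda$.
\end{definition}

The direct sum of two cascades is a cascade. In blocks, the equations $Mx=0$ and
$M^*w=C^*v$ read
\begin{equation}
\label{eq:blocks}
 G_kx_k=\sum_{j<k}L_{kj}C_jx_j
 \qquad\text{and}\qquad
 G_k^*w_k=C_k^*\Bigl(v_k+\sum_{j>k}L_{jk}^*w_j\Bigr).
\end{equation}
Going through the first system in increasing order of $k$, and through the second
in decreasing order, we see that on a balanced module
\begin{equation}
\label{eq:cascade}
 \Ker M\subseteq\Ker C\qquad\text{and}\qquad\Ima C^*\subseteq\Ima M^* .
\end{equation}

\begin{lemma}
\label{lem:hull}
For each finitely presented module $N$ there are a balanced module $E(N)$ and a
homomorphism $N\to E(N)$ with the following property. If a finite linear system
with right-hand sides in $N$ is solvable in $E(N)$, then it is solvable in a module
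$N_2$ obtained in two steps:
\begin{enumerate}
\item[(1)] $N_1$ is obtained from $N$ by adjoining a column $w$ of generators
 subject to $M^*w=C^*v$, where $(M,C)$ is a cascade and $v$ is a column over $N$;
\item[(2)] $N_2$ is the quotient of $N_1$ by the submodule generated by the entries
 of $C'x$, where $(M',C')$ is a cascade and $x$ is a column over $N_1$ with $M'x=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every accretive pair $(G,C)$ and every column $v$ over $N$ of the appropriate
length, adjoin a column $w$ of new generators with the relations $G^*w=C^*v$. Repeat
this with the resulting module, and so on, and let $D$ be the direct limit. Then
$\Ima C^*\subseteq\Ima G^*$ on $D$ for every accretive pair. Fix for each $v$ an
expression in earlier generators. Each adjunction depends on finitely many earlier
ones, so $D$ is the directed limit of modules obtained from $N$ by finitely many
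successive adjunctions. If we number these adjunctions in reverse order,
\eqref{eq:blocks} shows that each such module has the form $N_1$.

Let $T\subseteq D$ consist of the elements $c'x$, where $c'$ is an output of a cascade
$(M',C')$ and $x$ is a column over $D$ with $M'x=0$. By taking direct sums of
cascades we see that $T$ is a submodule, and that every column over $T$ can be
written as $YC'x$ with $M'x=0$ for a single cascade. Put $E(N)=D/T$. The condition
on images passes to this quotient. For the condition on kernels, let $(G,C)$ be
accretive and suppose that $Gy=YC'x$ and $M'x=0$ in $D$. Then
\[
 \left(\begin{pmatrix}M'&0\\-YC'&G\end{pmatrix},\ C'\oplus C\right)
\]
is a cascade whose first matrix annihilates $(x;y)$. So the entries of $Cy$ lie in
$T$, and $E(N)$ is balanced.

Lift a solution of the given system from $E(N)$ to $D$. Its residual is a column
$YC'x$ with $M'x=0$. These are finitely many equations among finitely many elements
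of $D$, so they hold in some $N_1$. The residual vanishes in the corresponding
$N_2$.
\end{proof}

The submodule $T$ is a module version of the iterated real radical of a left ideal
\cite{CHMN}. From now on we fix
\[
 V_0=\bigoplus_N E(N),\qquad V=V_0\oplus V_0^\vee,\qquad \MP(\Lambda)=\cR(V),
\]
where $N$ runs over the modules given by all finite presentations. By
Proposition~\ref{prop:ring}, $\MP(\Lambda)$ is a Moore--Penrose ring with a
$*$-homomorphism $\Lambda\to\MP(\Lambda)$.

\subsection{The embedding criterion}

\begin{theorem}[embedding criterion]
\label{thm:main}
For $a\in\Lambda$ the following are equivalent.
\begin{enumerate}
\item[(i)] Every $*$-homomorphism from $\Lambda$ to a Moore--Penrose ring sends $a$
 to $0$.
\item[(ii)] The image of $a$ in $\MP(\Lambda)$ is $0$.
\item[(iii)] There are cascades $(M,C)$, $(M',C')$ with respective outputs $c$, $c'$,
 matrices $P,Q$, a row $r$ and a column $s$, all over $\Lambda$, such that
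\begin{equation}
\label{eq:malcev}
 M'P=QM^*,\qquad c'P=rM^*,\qquad M's=Qc^*,
\end{equation}
 and $a=c's-rc^*$.
\item[(iv)] The element $a$ annihilates every balanced module.
\end{enumerate}
Consequently, $\Lambda$ $*$-embeds in a Moore--Penrose ring if and only if it has a
faithful balanced module, and if and only if \eqref{eq:malcev} always implies
$c's=rc^*$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii), and (iv) implies (i) by Lemma~\ref{lem:mp}(ii).

Assume (ii), and let $N=\Lambda e$ be free of rank one. Then $ae$ vanishes in $E(N)$.
Apply Lemma~\ref{lem:hull} to the equation $0\cdot y=ae$. We obtain a module $N_1$
with generators $e,w$ and relations $M^*w=c^*e$, where $c$ is an output of $(M,C)$.
We also obtain a column $x$ over $N_1$ with $M'x=0$ and $c'x=ae$, where $c'$ is an
output of $(M',C')$. Write $x=se-Pw$. The last two equations are consequences of the
relations. So, in the free module on $e,w$,
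\[
 M'(se-Pw)=Q(c^*e-M^*w),\qquad c'(se-Pw)-ae=r(c^*e-M^*w)
\]
for some $Q$ and $r$. Comparing coefficients gives (iii).

Assume (iii), and let $v$ be an element of a balanced module. By \eqref{eq:cascade}
there is $w$ with $M^*w=c^*v$. Then $M'(sv-Pw)=Q(c^*v-M^*w)=0$. By
\eqref{eq:cascade} again, $0=c'(sv-Pw)=c'sv-rM^*w=av$. This is (iv).

The last assertion follows, since a Moore--Penrose ring containing $\Lambda$ is a
faithful balanced module.
\end{proof}

\begin{remark}[attribution]
The rule in Theorem~\ref{thm:main} has the shape of Malcev's condition for
embedding a monoid in a group, and of Malcolmson's description of the kernel of a
universal localization \cite{Mal82}. Here the matrices $M$ and $M'$ need not become
invertible.
\end{remark}

\begin{example}[the two classical obstructions]
If $C'^*C'=0$, take $M'=0$ and $P,Q,r$ zero. The rule then says that $C'=0$. If
$S^*S=1$ and $e=1-SS^*$, take $M=M'=1-S^*$, $C=(1-S^*;e)$, $c=e$ and $C'=c'=1-S$.
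Then \eqref{eq:malcev} holds with $P=r=1$, $Q=-S^*$ and $s=0$, and the rule says
that $e=0$.
\end{example}

\section{Ranks and specialization}
\label{sec:rank}

Let $\Gamma$ be a partially ordered abelian group. A (Sylvester) \emph{rank function}
on a ring assigns to each matrix $A$ an element $\rho(A)\in\Gamma$, in such a way
that zero matrices have rank $0$ and
\[
 \rho(AB)\le\rho(A),\qquad \rho(AB)\le\rho(B),\qquad
 \rho(A)+\rho(B)=\rho(A\oplus B)\le\rho\begin{pmatrix}A&X\\0&B\end{pmatrix}.
\]
It follows that $\rho\ge0$, that multiplication by invertible matrices preserves
$\rho$, and that $\rho(A;B)$, $\rho(A,B)$ and $\rho(A+B)$ are at most
$\rho(A)+\rho(B)$. We call $\rho$ \emph{real} if $\Gamma=\R$ and $\rho(1)=1$.

\subsection{The rank criterion}

\begin{theorem}[rank criterion]
\label{thm:rank}
For a $\Gamma$-valued rank function $\rho$ on $\Lambda$ the following are equivalent.
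\begin{enumerate}
\item[(i)] It is the pullback of a $\Gamma$-valued rank function on some
 Moore--Penrose ring along a $*$-homomorphism.
\item[(ii)] $\rho(C)\le\rho(G)$ for every accretive pair $(G,C)$ over $\Lambda$.
\item[(iii)] It is the pullback of a $\Gamma$-valued rank function on $\MP(\Lambda)$.
\end{enumerate}
The rank function in {\rm(iii)} is unique. If {\rm(ii)} holds and $\rho(a)\ne0$ for all
nonzero $a\in\Lambda$, then $\Lambda\to\MP(\Lambda)$ is injective.
\end{theorem}

The relative dimension used in Step~1 below is known; compare \cite{CB,Li}. What
has to be shown is that it survives the construction of Lemma~\ref{lem:hull}.

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Lemma~\ref{lem:mp}(ii). Assume
(ii). The accretive pair $(A^*A,(A;A))$ gives $\rho(A)\le\rho(A^*A)\le\rho(A^*)$, so
$\rho(A)=\rho(A^*)$ for all $A$. If $(G,C)$ is accretive, so is
$((I+G^*)G,(C;G;G))$. Hence
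\begin{equation}
\label{eq:absorb}
 \rho(C;G)=\rho(G)=\rho(C^*,G^*).
\end{equation}

\emph{Step 1: dimension of a column.} Let $N$ be a module presented by a column $e$
of generators and the relations $Be=0$. For a column $x=Ae$ put
\[
 \dim(x\mid N)=\rho(A;B)-\rho(B)\ge0 .
\]
Let $N'$, $e'$, $B'$ and $x'=A'e'$ be a second set of such data. We claim that
\begin{equation}
\label{eq:mono}
 \dim(x'\mid N')\le\dim(x\mid N)\quad\text{if some homomorphism $N\to N'$ sends $x$ to $x'$.}
\end{equation}
Indeed, if $e$ is sent to $Fe'$, then $BF=HB'$ and $A'=AF+H'B'$ for some $H,H'$. One
block column operation and one block row operation transform
\[
 \begin{pmatrix}A&0\\B&0\\0&B'\end{pmatrix}\qquad\text{into}\qquad
 \begin{pmatrix}A&AF\\B&0\\0&B'\end{pmatrix}.
\]
After permuting rows and columns, the second matrix is block triangular with diagonal
blocks $(AF;B')$ and $B$. So $\rho(A;B)+\rho(B')\ge\rho(A';B')+\rho(B)$, which is
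\eqref{eq:mono}. In particular $\dim(x\mid N)$ does not depend on the presentation or
on the choice of $A$.

\emph{Step 2: invariance.} We show that $\dim(x\mid N_2)=\dim(x\mid N)$ whenever $N_2$
is as in Lemma~\ref{lem:hull}. By \eqref{eq:blocks}, $N_2$ is reached from $N$ by
finitely many moves of two kinds, each involving one accretive pair $(G,C)$. It
suffices to treat a single move.

The first kind adjoins $w$ with $G^*w=C^*Le$ for some matrix $L$. For any matrix $Z$
of the right width, the triangular inequality, subadditivity in the rows and
\eqref{eq:absorb} give
\[
 \rho(Z)+\rho(G)\le\rho\begin{pmatrix}Z&0\\-C^*L&G^*\end{pmatrix}
 \le\rho(Z)+\rho(C^*,G^*)=\rho(Z)+\rho(G).
\]
Taking $Z=(A;B)$ and $Z=B$ shows that the dimension of $x$ is unchanged.

The second kind divides by the entries of $Cy$, where $y$ is a column over $N$ with
$Gy=0$. Write $Cy=Ke$. In the module presented by $Ge_0=0$, the column $Ce_0$ has
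dimension $0$ by \eqref{eq:absorb}. By \eqref{eq:mono}, $Cy$ has dimension $0$ both in
$N$ and in the quotient of $N$ by the entries of $x$. That is, $\rho(K;B)=\rho(B)$ and
$\rho(K;A;B)=\rho(A;B)$. Again the dimension of $x$ is unchanged.

\emph{Step 3: dimension of a definable subgroup.} Suppose that
$A\Ker B\subseteq A'\Ker B'$ on $V$. Let $N,x$ and $N',x'$ be given by $(A,B)$ and
$(A',B')$ as in Step~1. The image of $x$ in $E(N)$ lies in $A\Ker B$, and $E(N)$ is a
direct summand of $V$. So the system $A'y=x$, $B'y=0$ is solvable in $E(N)$, and hence
in some $N_2$. A solution defines a homomorphism $N'\to N_2$ that sends $x'$ to $x$.
By Steps 1 and 2,
\[
 \dim(x\mid N)=\dim(x\mid N_2)\le\dim(x'\mid N').
\]
Therefore
\begin{equation}
\label{eq:dim}
 \dim(A\Ker B)=\rho(A;B)-\rho(B)
\end{equation}
is a well-defined, monotone function of the definable subgroup $A\Ker B$.

Let $U=(A_1;A_2)\Ker B\subseteq V^n\oplus V^m$. Its first projection is $A_1\Ker B$,
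and $\{y:(0,y)\in U\}=A_2\Ker(A_1;B)$. By \eqref{eq:dim}, the dimensions of these two
subgroups add up to $\dim U$. The same holds with the factors exchanged. We apply both
facts to the graph of a definable map $r$ restricted to a definable subgroup $U_0$, and
obtain
\begin{equation}
\label{eq:nullity}
 \dim U_0=\dim rU_0+\dim(U_0\cap\Ker r).
\end{equation}

\emph{Step 4: the extension.} For a matrix $r$ over $\MP(\Lambda)$ put
$\hat\rho(r)=\dim\Ima r$. By \eqref{eq:dim} with $B=0$, its pullback is $\rho$.
Monotonicity gives $\hat\rho(rs)\le\hat\rho(r)$, and \eqref{eq:nullity} gives
$\hat\rho(rs)\le\hat\rho(s)$. The image of
$\left(\begin{smallmatrix}r&t\\0&s\end{smallmatrix}\right)$ projects onto $\Ima s$, and
the kernel of this projection contains $\Ima r\oplus0$, with equality if $t=0$. By
Step~3 the remaining axioms follow. This proves (iii), and with it the last assertion
of the theorem.

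\emph{Step 5: uniqueness.} Let $\sigma$ be a rank function on $\MP(\Lambda)$ with
pullback $\rho$. Let $\Ima r=A\Ker B$, and put $r_1=A(I-B^\dagger B)$. The maps $r$ and
$r_1$ have the same image, so $rr^\dagger=r_1r_1^\dagger$ and $\sigma(r)=\sigma(r_1)$.
A row operation takes $(A;B)$ to $(r_1;B)$, and
\[
 (r_1;B)\,(I-B^\dagger B,\ B^\dagger B)=r_1\oplus B,\qquad
 (r_1\oplus B)(I;I)=(r_1;B).
\]
Hence $\rho(A;B)=\sigma(r_1)+\rho(B)$, and $\sigma=\hat\rho$.
\end{proof}

Let $\Pd(\Lambda)$ be the set of real rank functions that satisfy
Theorem~\ref{thm:rank}(ii). It is convex, and it is compact for pointwise convergence.

\begin{corollary}
\label{cor:simplex}
If $\Pd(\Lambda)$ is nonempty, it is a Choquet simplex.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:rank}, pullback is a continuous affine bijection from the compact
set of real rank functions on $\MP(\Lambda)$ onto $\Pd(\Lambda)$. The ring
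$\MP(\Lambda)$ is von Neumann regular. On such a ring the real rank functions are the
unique matrix extensions of the pseudo-rank functions \cite[Cor.~16.10]{Goodearl}, and
these form a Choquet simplex \cite[Thm.~17.5]{Goodearl}.
\end{proof}

\subsection{Specialization}

We use the same letter for $\rho\in\Pd(\Lambda)$ and for its extension to
$\MP(\Lambda)$. The elements of rank zero form an ideal, which is self-adjoint because
$r^*=r^*rr^\dagger$. The quotient $R_\rho$ is a Moore--Penrose ring, and $\rho$ descends
to it. The next result is the counterpart, for an arbitrary $\Lambda$, of the description
of the exceptional set in \cite[\S3]{Sendra}. There $\Lambda$ is a polynomial ring,
$\rho$ is the generic rank, and $\rho'$ is the rank at an admissible point.

\begin{proposition}
Let $\rho,\rho'\in\Pd(\Lambda)$ satisfy $\rho'\le\rho$ on matrices over $\Lambda$. Let
$O\subseteq R_\rho$ be the subring generated by the image of $\Lambda$ and by the entries
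of $A^\dagger$, for all $A$ over $\Lambda$ with $\rho'(A)=\rho(A)$. Then there is a
$*$-homomorphism $O\to R_{\rho'}$ compatible with the maps from $\Lambda$. The
pseudoinverse of a matrix $A$ over $\Lambda$ has all its entries in $O$ if and only if
$\rho'(A)=\rho(A)$.
\end{proposition}

\begin{proof}
The matrices with $\rho'(A)=\rho(A)$ are closed under $*$ and $\oplus$. Let
$\Lambda_0\subseteq\MP(\Lambda)$ be the $*$-subring defined in the same way as $O$. The
standard linearization, which replaces an entry $z+xy$ by
$\left(\begin{smallmatrix}z&x\\-y&1\end{smallmatrix}\right)$, raises both ranks by one.
Repeating it turns any matrix over $\Lambda_0$ into one of the form $D-YA^\dagger Z$, with
$A,D,Y,Z$ over $\Lambda$ and $\rho'(A)=\rho(A)$. For $K=A^*AA^*$ we have
$A^*=K(A^\dagger)^*A^\dagger=A^\dagger(A^\dagger)^*K$. So block elimination gives a formula
that is familiar over $\C$ (compare \cite{MS}):
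\[
 \rho(D-YA^\dagger Z)=\rho\begin{pmatrix}K&A^*Z\\YA^*&D\end{pmatrix}-\rho(A),
\]
and likewise for $\rho'$. Hence $\rho'\le\rho$ over $\Lambda_0$, and the map
$\Lambda_0\to R_{\rho'}$ factors through $O$.

Suppose that $A$ has $n$ columns and that $A^\dagger$ has its entries in $O$. Lift
$A^\dagger$ to a matrix $X$ over $\Lambda_0$. Then $\rho(I-XA)=n-\rho(A)$, so
$n\le\rho'(XA)+\rho'(I-XA)\le\rho'(A)+n-\rho(A)$. Thus $\rho'(A)=\rho(A)$. The converse
holds by the definition of $O$.
\end{proof}

\section{Application to $C^*$-algebras}
\label{sec:cstar}

Let $\cA$ be a unital $C^*$-algebra. Its $C^*$-subalgebras need not be unital. A
$C^*$-algebra is \emph{stable} if it is isomorphic to $\mathcal D\otimes\cK$ for some
$\mathcal D$, where $\cK$ denotes the compact operators on $\ell^2$.

For matrices $x,y$ over $\cA$, write $x\precsim y$ if $x=\lim r_iys_i$ for some matrices
$r_i,s_i$ \cite{Cuntz}. This preorder is compatible with $\oplus$, and
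$x\precsim x^*x\precsim x$. For positive $a,b\in M_n(\cA)$, we have $a\precsim b$ if and
only if $a=\lim r_i^*br_i$ for some $r_i$ \cite[Prop.~2.4]{Rordam92}.

The equivalence classes form a commutative monoid under $\oplus$. Its Grothendieck group
$K_0^*(\cA)$ is partially ordered by declaring $[y]-[x]\ge0$ when
$x\oplus z\precsim y\oplus z$ for some $z$, and $[1]$ is an order unit. A \emph{dimension
function} is a real-valued function $d$ on matrices that is additive for $\oplus$, monotone
for $\precsim$, and satisfies $d(1)=1$. Equivalently, it is a state on $K_0^*(\cA)$. We
write $\DF(\cA)$ for the set of dimension functions, with the topology of pointwise
convergence, and $\LDF(\cA)$ for the subset of those that are lower semicontinuous in norm.

\subsection{Two lemmas}

\begin{lemma}
\label{lem:cuntz}
The map $x\mapsto[x]\in K_0^*(\cA)$ is a rank function that satisfies
Theorem~\ref{thm:rank}{\rm(ii)}. In particular $\DF(\cA)\subseteq\Pd(\cA)$.
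\end{lemma}

\begin{proof}
Only the triangular inequality and condition (ii) need an argument. The first holds
because conjugation by scalar diagonal matrices makes the off-diagonal block arbitrarily
small. Let $(G,C)$ be accretive, and put $e_\varepsilon=\varepsilon(\varepsilon+G^*G)^{-1}$.
Then
\[
 \|Ce_\varepsilon\|^2=\|e_\varepsilon(G+G^*)e_\varepsilon\|\le2\|Ge_\varepsilon\|\le\sqrt\varepsilon .
\]
So $C=\lim_{\varepsilon\to0}C(\varepsilon+G^*G)^{-1}G^*G\precsim G$.
\end{proof}

The second lemma is an approximate use of Halmos's unitary dilation of a contraction. It
will turn approximate relations into exact ones at the price of one extra row.

\begin{lemma}
\label{lem:halmos}
Let $\cJ$ be a closed right ideal of a unital $C^*$-algebra $\cB$, and let $\delta>0$. Let
$t,t'$ be rows over $\cJ$ of equal length and of norm at most $\kappa$, with
$\|t^*t-t'^*t'\|\le\delta$. Then there is a unitary $W\in M_2(\cB)$, with entries in
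$\C1+(\cJ\cap\cJ^*)$, such that
\[
 \|W(t;0)-(t';0)\|^2\le2\delta+2\kappa\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Put $h=t^*t+\delta$ and $T=t'h^{-1}t^*$. Then $T$ lies in the $C^*$-algebra
$\cJ\cap\cJ^*$. Since $t'^*t'\le h$, we have $T^*T\le th^{-1}t^*\le1$. Also
$t'-Tt=\delta t'h^{-1}$, so $\|t'-Tt\|^2\le\delta^2\|h^{-1}\|\le\delta$. The matrix
\[
 W=\begin{pmatrix}T&(1-TT^*)^{1/2}\\(1-T^*T)^{1/2}&-T^*\end{pmatrix}
\]
is unitary. The squared norm of the lower row of $W(t;0)$ is
$\|t^*t-(Tt)^*Tt\|\le\delta+2\kappa\sqrt\delta$. Adding the two estimates gives the claim.
\end{proof}

\subsection{The $C^*$-algebras that embed}

\begin{theorem}
\label{thm:cstar}
For a unital $C^*$-algebra $\cA$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\cA$ $*$-embeds in a Moore--Penrose ring.
\item[(b)] No $M_n(\cA)$ contains a nonzero stable $C^*$-subalgebra.
\item[(c)] For matrices over $\cA$, $y\oplus x\precsim y$ implies $x=0$.
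\end{enumerate}
\end{theorem}

Condition (c) says that no matrix over $\cA$ is infinite in the sense of Kirchberg and
R{\o}rdam \cite{KR}.

\begin{proof}
(c)$\Rightarrow$(a). If $[a]=0$, then $z\oplus a\precsim z$ for some $z$, so $a=0$. Now
Lemma~\ref{lem:cuntz} and Theorem~\ref{thm:rank} show that $\cA\to\MP(\cA)$ is injective.

(a)$\Rightarrow$(b). Suppose that $\mathcal D\otimes\cK\subseteq M_n(\cA)$, and let
$b\in\mathcal D$ be positive. With matrix units $e_{ij}$, $i,j\ge1$, put
\[
 x=b\otimes\sum_i2^{-i}e_{i+1,i},\qquad y=b\otimes\sum_i2^{-i}e_{ii},\qquad z=b\otimes e_{11}.
\]
Then
\[
 x^*x=y^*y,\qquad 4yy^*=xx^*+zz^*,\qquad x^*z=0 .
\]
Over a Moore--Penrose ring that contains $\cA$, put $p=yy^\dagger$ and $v=xy^\dagger$. The
first identity gives $v^*v=p$. The second and Lemma~\ref{lem:mp}(i) give $px=x$ and $pz=z$.
So $v=pvp$, and $S=v+I-p$ satisfies $S^*S=I$. The third identity gives $S^*z=0$. By
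Lemma~\ref{lem:mp}(iii), $z=0$. Hence $\mathcal D=0$.

(b)$\Rightarrow$(c). Suppose that $y\oplus x\precsim y$ with $x\ne0$. After padding with
zeros, $x$ and $y$ lie in some $\cB=M_n(\cA)$. Put $a=x^*x$. By iteration,
$a^{\oplus k}\precsim y\precsim1_{\cB}$ for all $k$. So there are rows $t_k$ of length $k$
over $\cB$ with $t_k^*t_k$ as close to $a^{\oplus k}$ as we wish. Let $t_k'$ consist of the
first $k$ entries of $t_{k+1}$. If the errors tend to zero fast enough,
Lemma~\ref{lem:halmos} with $\cJ=\cB$ gives unitaries $W_k\in M_2(\cB)$ with
$\|W_k(t_k;0)-(t_k';0)\|\le2^{-k}$.

For each $i$, the $i$-th column of $W_1^*\cdots W_{k-1}^*(t_k;0)$ therefore converges, as
$k\to\infty$, to some $\xi_i\in\cB^2$. These limits satisfy $\xi_i^*\xi_j=\delta_{ij}a$. Let
$\xi_i=v_ia^{1/2}$ be the polar decompositions over the bidual. Then
$f(a)\otimes e_{ij}\mapsto v_if(a)v_j^*$, for continuous $f$ with $f(0)=0$, embeds the
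nonzero stable algebra $C^*(a)\otimes\cK$ in $M_2(\cB)$. This contradicts (b).
\end{proof}

\begin{example}[the classical obstructions are not the only ones]
In $\cK+\C1$, a sum $\sum a_i^*a_i$ vanishes only if all $a_i$ do. Moreover, every one-sided
invertible square matrix over this algebra is invertible. By Theorem~\ref{thm:cstar} it still
has no $*$-embedding in a Moore--Penrose ring.
\end{example}

\subsection{The simplex of dimension functions}

\begin{theorem}
\label{thm:simplex}
For every unital $C^*$-algebra $\cA$, the set $\DF(\cA)$ is a closed face of $\Pd(\cA)$.
Hence it is a Choquet simplex whenever it is nonempty.
\end{theorem}

\begin{proof}
Let $F$ be the set of $\rho\in\Pd(\cA)$ such that
\begin{equation}
\label{eq:face}
 \rho(z,y)=\rho(y)\qquad\text{whenever $z=\lim ys_i$ for some matrices $s_i$.}
\end{equation}
Each function $\rho\mapsto\rho(z,y)-\rho(y)$ is continuous, affine and nonnegative on
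$\Pd(\cA)$. So $F$ is a closed face. A nonempty closed face of a Choquet simplex is a Choquet
simplex, and by Corollary~\ref{cor:simplex} it suffices to prove that $\DF(\cA)=F$. In
\eqref{eq:face} we have $(z,y)\precsim y$, so $\DF(\cA)\subseteq F$ by Lemma~\ref{lem:cuntz}.

Conversely, let $\rho\in F$. We must show that $\rho$ is monotone for $\precsim$. Since
$\rho(x)=\rho(x^*x)$, it is enough to consider positive elements $a\precsim b$ of some
$\cB=M_n(\cA)$. Let $\cJ$ be the closure of $b\cB$. If $a=\lim r_i^*br_i$, the elements
$t_i=b^{1/2}r_i$ lie in $\cJ$ and $t_i^*t_i\to a$. After passing to a subsequence,
Lemma~\ref{lem:halmos} gives unitaries $W_i$ with $\|W_i(t_i;0)-(t_{i+1};0)\|\le2^{-i}$.

Fix $k\ge1$, and let $Z_i$ be the $(k+1)\times k$ matrix $(t_i^{\oplus k};0)$. We change its
diagonal entries one at a time, always using the last row as the extra row. For $0\le j\le k$,
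let $Z_i^{(j)}$ be $Z_i$ with its first $j$ diagonal entries replaced by $t_{i+1}$. In rows
$j$ and $k+1$ of $Z_i^{(j-1)}$, all entries vanish except for $t_i$ in position $(j,j)$. So
$W_i$, acting on these two rows, takes $Z_i^{(j-1)}$ to within $2^{-i}$ of $Z_i^{(j)}$. The
product $U_i$ of these $k$ unitaries satisfies
\[
 \|U_iZ_i-Z_{i+1}\|\le k2^{-i}.
\]
Therefore $U_1^*\cdots U_{i-1}^*Z_i$ converges to a $(k+1)\times k$ matrix $z$, and
$z^*z=a^{\oplus k}$. The entries of the $U_i^*$ lie in $\C1+(\cJ\cap\cJ^*)$, so those of $z$
lie in $\cJ$. Thus \eqref{eq:face} applies with $y=b^{\oplus(k+1)}$, and
\[
 k\rho(a)=\rho(z^*z)\le\rho(z)\le\rho(z,y)=(k+1)\rho(b).
\]
Letting $k\to\infty$ gives $\rho(a)\le\rho(b)$.
\end{proof}

\subsection{An algebra that needs infinitesimal ranks}

The last construction uses the Chern class obstruction of Villadsen \cite{Villadsen}, applied
to an infinite sum of line bundles as in R{\o}rdam \cite{Rordam03}. Let
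$X=\prod_{j\ge1}\C P^j$, and let $L_j$ be the pullback to $X$ of the tautological line bundle
on the $j$-th factor. Let $H$ be the Hilbert $C(X)$-module of sequences $(\eta_j)$, where
$\eta_j$ is a continuous section of $L_j$ and $\sum|\eta_j|^2$ converges uniformly. Let $\cI$
be the algebra of compact operators of the module $H$, and put
\[
 \cA_0=\cI+\C1 .
\]
This is a separable $C^*$-algebra of type~I. Write $p_j\in\cI$ for the projection onto the
$j$-th summand. The projections $P_l=p_1+\dots+p_l$ form an approximate unit of $\cI$.

\begin{theorem}
\label{thm:example}
The algebra $\cA_0$ has the following properties.
\begin{enumerate}
\item[(i)] It $*$-embeds in a Moore--Penrose ring.
\item[(ii)] Every real rank function on $\cA_0$ vanishes on all the $p_j$.
\item[(iii)] $\LDF(\cA_0)$ is a single point and $\DF(\cA_0)$ is not. In particular
 $\LDF(\cA_0)$ is not dense in $\DF(\cA_0)$.
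\end{enumerate}
\end{theorem}

\begin{proof}
(i) We verify Theorem~\ref{thm:cstar}(c). If it fails, there are $m$ and a nonzero
$a\in\cA_0$ with $a^{\oplus k}\precsim I_m$ for all $k$. Choose $\eta\in H$ with $a\eta\ne0$. By
the definition of the product topology, there are $l\ge m$ and a point
$\alpha\in\prod_{j\le l}\C P^j$ such that $a\eta$ vanishes nowhere on the compact set
$Y=\{\alpha\}\times\prod_{j>l}\C P^j$.

Take $k=ml+1$, and write $a^{\oplus k}=\lim r_is_i$ with $s_i$ of size $m\times k$. Let
$\eta^{(1)},\dots,\eta^{(k)}\in H^k$ be the copies of $\eta$ in the $k$ coordinates. Their
images under $a^{\oplus k}$ are linearly independent at every point of $Y$. By compactness,
this property is stable under small uniform perturbations. So it holds for their images under
$r_is_i$ when $i$ is large, and hence for their images under $s_i$, which lie in $H^m$. It
still holds after truncation by $P_{l'}$ for a large $l'>l$.

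Thus the bundle $\mathcal E=\bigoplus_{j\le l'}L_j^{\oplus m}$, of rank $ml'$, has $ml+1$
everywhere independent sections over $Y$. Its Chern class $c_{m(l'-l)}$ must then vanish on a
slice $\prod_{l<j\le l'}\C P^j$ of $Y$. On that slice $L_1,\dots,L_l$ are trivial, so
\[
 c_{m(l'-l)}(\mathcal E)=\prod_{l<j\le l'}c_1(L_j)^m .
\]
This is nonzero, because $m\le j$ in each factor. The contradiction proves (c).

(ii) Over a finite complex of dimension $2q$, a complex vector bundle embeds in any bundle
whose rank is larger by at least $q$. This is obstruction theory, since the relevant Stiefel
manifold is $2q$-connected. Applied over $\C P^i\times\C P^j$, it embeds $L_i^{\oplus k}$ in
$L_j^{\oplus(k+i+j)}$. So a real rank function satisfies $k\rho(p_i)\le(k+i+j)\rho(p_j)$ for
all $k$, and all the $\rho(p_j)$ are equal. Since $\sum_{j\le l}\rho(p_j)=\rho(P_l)\le1$ for
all $l$, they are zero.

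(iii) Let $d\in\LDF(\cA_0)$. A matrix $x$ over $\cI$ is the limit of the matrices $P_lx$, and
$d(P_lx)=0$ by (ii). So $d(x)=0$. By subadditivity, $d$ assigns to each matrix over $\cA_0$
the rank of its scalar part. That function does belong to $\LDF(\cA_0)$, so it is the only
element.

Put $h=\sum_j2^{-j}p_j$, so that $\cI h$ is dense in $\cI$. Suppose that $d(h)=0$ for all
$d\in\DF(\cA_0)$. In a nonzero partially ordered abelian group with order unit, an element on
which all states are strictly positive has a positive multiple that is $\ge0$
\cite[Thm.~4.12]{GoodearlPO}. We apply this to $[1]-2[h]$, and get $n\ge1$ and $z$ with
$h^{\oplus2n}\oplus z\precsim I_n\oplus z$. Choose $m$ with $z\precsim I_m$. Iterating $m+1$
times gives $h^{\oplus2n(m+1)}\precsim I_q$, where $q=n(m+1)+m<2n(m+1)$. In particular
$h^{\oplus(q+1)}=\lim r_is_i$, where $r_i$ has $q$ columns.

The entries of $P_lr_i$ lie in the closure of $\cI h$, so $P_lr_is_i\precsim h^{\oplus q}$.
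Letting first $i$ and then $l$ tend to infinity, we obtain
$h^{\oplus q}\oplus h\precsim h^{\oplus q}$. This contradicts condition (c), proved in (i). So
some dimension function is nonzero on $h\in\cI$, and it is not the element of $\LDF(\cA_0)$.
\end{proof}

\begin{remark}
The ring of operators affiliated with a finite von Neumann algebra has a separating family of
real rank functions. By (ii), $\cA_0$ embeds in no such ring. This is why
Theorem~\ref{thm:rank} is needed for values in an arbitrary ordered group.
\end{remark}

\section{Conclusions and future work}

Whether pseudoinverses can be adjoined to a unital ring with involution is decided by linear
equations attached to the pairs with $G+G^*=C^*C$. They give a cancellation rule for rings and
a single inequality for rank functions. For unital $C^*$-algebras, stable subalgebras of matrix
algebras are the only obstruction. The regular ring $\MP(\cA)$ carries all the dimension
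functions of $\cA$, lower semicontinuous or not, and they form a face of its simplex of rank
functions.

Three questions remain. We do not know whether the classical condition $\rho(A^*A)=\rho(A)$,
which follows from Theorem~\ref{thm:rank}(ii), is equivalent to it. Our criterion concerns
pseudoinverses of matrices of all sizes, and it does not characterize the subrings of rings
that are only $*$-regular. Finally, Theorem~\ref{thm:example} says nothing about the density
conjecture for simple $C^*$-algebras.

\begin{thebibliography}{99}\small

\bibitem{APRT} R. Antoine, F. Perera, L. Robert, H. Thiel, $C^*$-algebras of stable rank one
and their Cuntz semigroups, Duke Math. J. 171 (2022) 33--99.

\bibitem{AM} P. Ara, P. Menal, On regular rings with involution, Arch. Math. 42 (1984)
126--130.

\bibitem{Berberian} S. K. Berberian, The regular ring of a finite $AW^*$-algebra, Ann. of
Math. 65 (1957) 224--240.

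\bibitem{BH} B. Blackadar, D. Handelman, Dimension functions and traces on $C^*$-algebras,
J. Funct. Anal. 45 (1982) 297--340.

\bibitem{BPT} N. P. Brown, F. Perera, A. S. Toms, The Cuntz semigroup, the Elliott conjecture,
and dimension functions on $C^*$-algebras, J. Reine Angew. Math. 621 (2008) 191--211.

\bibitem{CHMN} J. Cimpri\v{c}, J. W. Helton, S. McCullough, C. Nelson, A noncommutative real
Nullstellensatz corresponds to a noncommutative real ideal: algorithms, Proc. London Math.
Soc. 106 (2013) 1060--1086.

\bibitem{Cohn} P. M. Cohn, Free Ideal Rings and Localization in General Rings, Cambridge
University Press, 2006.

\bibitem{CB} W. Crawley-Boevey, Modules of finite length over their endomorphism rings, in:
Representations of Algebras and Related Topics, London Math. Soc. Lecture Note Ser. 168,
1992, 127--184.

\bibitem{Cuntz} J. Cuntz, Dimension functions on simple $C^*$-algebras, Math. Ann. 233 (1978)
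145--153.

\bibitem{deSilva} K. de Silva, A note on two conjectures on dimension functions of
$C^*$-algebras, arXiv preprint, 2016.

\bibitem{GoodearlPO} K. R. Goodearl, Partially Ordered Abelian Groups with Interpolation,
Amer. Math. Soc., 1986.

\bibitem{Goodearl} K. R. Goodearl, Von Neumann Regular Rings, 2nd ed., Krieger, 1991.

\bibitem{Handelman} D. Handelman, Homomorphisms of $C^*$-algebras to finite $AW^*$-algebras,
Michigan Math. J. 28 (1981) 229--240.

\bibitem{HS} C. Herrmann, M. Semenova, Linear representations of regular rings and
complemented modular lattices with involution, Acta Sci. Math. (Szeged) 82 (2016) 395--442.

\bibitem{Herzog} I. Herzog, The pseudo-finite dimensional representations of $sl(2,k)$,
Selecta Math. 7 (2001) 241--290.

\bibitem{HungLi} T. F. Hung, H. Li, Malcolmson semigroups, J. Algebra 623 (2023) 193--233.

\bibitem{Jaikin} A. Jaikin-Zapirain, The base change in the Atiyah and the L\"uck
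approximation conjectures, Geom. Funct. Anal. 29 (2019) 464--538.

\bibitem{KR} E. Kirchberg, M. R{\o}rdam, Non-simple purely infinite $C^*$-algebras, Amer. J.
Math. 122 (2000) 637--666.

\bibitem{Li} H. Li, Bivariant and extended Sylvester rank functions, J. London Math. Soc. 103
(2021) 222--249.

\bibitem{Mal80} P. Malcolmson, Determining homomorphisms to skew fields, J. Algebra 64 (1980)
399--413.

\bibitem{Mal82} P. Malcolmson, Construction of universal matrix localizations, in: Lecture
Notes in Math. 951, Springer, 1982, 117--131.

\bibitem{MS} G. Marsaglia, G. P. H. Styan, Equalities and inequalities for ranks of matrices,
Linear Multilinear Algebra 2 (1974) 269--292.

\bibitem{MvN} F. J. Murray, J. von Neumann, On rings of operators, Ann. of Math. 37 (1936)
116--229.

\bibitem{Prest} M. Prest, Purity, Spectra and Localisation, Cambridge University Press, 2009.

\bibitem{Rordam92} M. R{\o}rdam, On the structure of simple $C^*$-algebras tensored with a
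UHF-algebra, II, J. Funct. Anal. 107 (1992) 255--269.

\bibitem{Rordam03} M. R{\o}rdam, A simple $C^*$-algebra with a finite and an infinite
projection, Acta Math. 191 (2003) 109--142.

\bibitem{Sendra} J. Sendra, Effective computation of Moore--Penrose inverses over fields of
rational functions by specializations, arXiv:2610.08676, 2026.

\bibitem{SS} J. R. Sendra, J. Sendra, Computation of Moore--Penrose generalized inverses of
matrices with meromorphic function entries, Appl. Math. Comput. 313 (2017) 355--366.

\bibitem{Villadsen} J. Villadsen, Simple $C^*$-algebras with perforation, J. Funct. Anal. 154
(1998) 110--116.

\end{thebibliography}

\end{document}
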